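\documentclass[hidelinks,onefignum,onetabnum]{siamart251216}

\usepackage{amsfonts,amssymb,mathtools,bm}
\usepackage{cite,enumitem}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\bm Z}
\newcommand{\vv}{\bm v}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\norm}[2][]{\left\lVert #2\right\rVert_{#1}}
\newcommand{\ip}[2]{\left(#1,#2\right)}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{The Exponent $2/5$ in Planar Convection-Cooling with a Smooth, Uniformly Positive Heat Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal cost of the stationary convection-cooling problem, in which an incompressible velocity is chosen to minimize the variance of the temperature plus $\gamma$ times the enstrophy. The domain is planar and star-shaped with respect to a disc, and the heat source is smooth and bounded below by a positive constant. If $\kappa$ is the diffusivity and $\gamma\kappa^4$ is small, we prove that the optimal cost lies between $c(\gamma/\kappa)^{2/5}|\ln(\gamma\kappa^4)|^{-C}$ and $C(\gamma/\kappa)^{2/5}$. The classical variance bound allows the exponent $1/2$, and known flows give at best $2/7$. The lower bound rests on an estimate for diffusions crossing planar stream tubes and on the tree formed by the closed streamlines. The upper bound comes from exact solutions with corrugated isotherms. We also show that, for a positive source and a fixed criss-cross mesh of the square, the pointwise divergence-free $P_1^c\oplus RT_0-P_0$ discretization has an optimal cost of exact order $\gamma^{1/2}$. It thus stays bounded as $\kappa\to0$, while the true optimal cost diverges.
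\end{abstract}

\begin{keywords}
bilinear optimal control, convection-cooling, scaling laws, stream function, divergence-free finite element methods
\end{keywords}

\begin{MSCcodes}
49J20, 35B25, 76R05, 60J60, 65N30
\end{MSCcodes}

\section{Introduction}

Stirring is a basic way to even out the temperature of a heated fluid, and its design leads to optimal control problems in which the control multiplies the gradient of the state. A weight in the cost sets the price of stirring. Since the control has little effect unless this weight is small, it is natural to ask what can be achieved as the weight tends to zero.

We consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
 m(\gamma,\kappa)&:=\min_{\substack{\vv\in[H_0^1(\Omega)]^2\\ \nabla\cdot\vv=0}}
 \ \frac12\norm[0]{T-\langle T\rangle}^2+\frac\gamma2\norm[0]{\nabla\vv}^2,\\
 \text{subject to}\quad
 &-\kappa\Delta T+\vv\cdot\nabla T=f\quad\text{in }\Omega,\qquad T=0\quad\text{on }\partial\Omega,
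\end{aligned}
\end{equation}
where $\Omega\subset\R^2$, $\langle T\rangle$ is the mean of $T$, and $\norm[0]{\cdot}$ is the $L^2(\Omega)$ norm. He, Hu, and Mu~\cite{HHM} introduced this problem and proved that minimizers exist. Wang and Zhou~\cite{WZ} discretized it with the pointwise divergence-free element of Li and Rui~\cite{LR} and proved first-order error estimates for fixed $\gamma$ and $\kappa$. Their cooling experiments take $\gamma$ between $3.9\cdot10^{-7}$ and $5\cdot10^{-5}$, and they name the convection-dominated case as future work. This suggests two questions. How does $m(\gamma,\kappa)$ behave when $\gamma$ or $\kappa$ is small? Does an exactly divergence-free scheme inherit that behaviour?

Several related bounds are known. We quote them for $\kappa=1$ and $\norm[0]{\nabla\vv}\le P$. The test-function argument of Thiffeault, Doering, and Gibbon~\cite{TDG} gives $\norm[0]{T-\langle T\rangle}\ge c/P$, hence $m\ge c\gamma^{1/2}$. Tobasco~\cite{Tob}, building on work with Doering~\cite{DT}, constructed branching flows in a disc with $\norm[0]{\nabla T}^2\le CP^{-2/3}\ln^{4/3}P$ and showed that the power of $P$ is optimal for that quantity. Iyer and Van~\cite{IV} obtained $\max T\le CP^{-2/5}\ln^{13}P$ with convection rolls in a uniformly heated strip. Inserted in \eqref{eq:problem}, these two constructions give $\gamma^{1/4}$ and $\gamma^{2/7}$, up to logarithms. Song, Fantuzzi, and Tobasco~\cite{SFT} treated balanced sources in insulated domains. Bl\"oss Braga and Fantuzzi~\cite{BF} recently optimized duality bounds for $\norm[0]{\nabla T}$ under a kinetic energy constraint. We know of no work that identifies the exponent of $m$ in the plane.

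There are three difficulties. First, the variance does not see the mean temperature, and it does not control $\nabla T$, so lower bounds for these quantities do not apply. Second, an $L^2$ norm permits thin and very cold plumes, and an enstrophy bound permits narrow fast jets to carry them. A lower bound must exclude such designs on all scales at once. Third, the flows we construct have a mean temperature much larger than its fluctuation, so an approximate solution must be far more accurate than its own size.

Let $\Omega$ be bounded and star-shaped with respect to a disc, for example convex, and let $\varepsilon=\gamma\kappa^4$ be small. Our results are the following.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.6em,itemsep=0.5em]
\item \textbf{A planar lower bound.} If $f\in L^2(\Omega)$ and $f\ge f_0>0$, then for $\kappa=1$ and large $P$ every control with $\norm[0]{\nabla\vv}\le P$ satisfies $\norm[0]{T-\langle T\rangle}\ge cP^{-2/3}(\ln P)^{-C}$ (Theorem~\ref{thm:lower}).

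\item \textbf{A matching construction.} If $f\in C^\infty(\overline\Omega)$ is nonnegative, then for $\kappa=1$ some control with $\norm[0]{\nabla\vv}\le P$ achieves $\norm[0]{T-\langle T\rangle}\le CP^{-2/3}$, with no logarithm (Theorem~\ref{thm:upper}).

\item \textbf{The exponent of the optimal cost.} If $f\in C^\infty(\overline\Omega)$ and $f\ge f_0>0$, then (Theorem~\ref{thm:main})
\[
 c\,(\gamma/\kappa)^{2/5}|\ln\varepsilon|^{-C}\le m(\gamma,\kappa)\le C(\gamma/\kappa)^{2/5}.
\]
For any $f\in L^2(\Omega)$ with nonzero mean we obtain the weaker bound $m\ge c\gamma^{3/7}\kappa^{-2/7}$.

\item \textbf{A different exponent for the discrete problem.} On a fixed criss-cross mesh of the square, and for $f>0$, the optimal cost of the scheme in \cite{WZ} has exact order $\gamma^{1/2}$, uniformly in $\kappa$ (Theorem~\ref{thm:discrete}).
\end{enumerate}

Section~\ref{sec:cont} fixes the notation and proves an elementary bound. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower bound and the construction. Section~\ref{sec:cost} draws the consequences for the continuous and discrete optimal costs.

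\section{The continuous optimal control problem}\label{sec:cont}

Throughout, $\Omega\subset\R^2$ is bounded and star-shaped with respect to a disc centred at the origin. In particular, it is Lipschitz and simply connected. We write
\[
 \Z:=\{\vv\in[H_0^1(\Omega)]^2:\nabla\cdot\vv=0\},\qquad DT:=T-\langle T\rangle .
\]
Every $\vv\in\Z$ equals $\curl\psi=(\partial_2\psi,-\partial_1\psi)$ for some $\psi\in H_0^2(\Omega)$, and we extend both by zero. Positive constants $c,C$ depend only on $\Omega$ and $f$ unless stated otherwise.

Replacing $(T,\vv)$ by $(\kappa T,\vv/\kappa)$ shows that
\begin{equation}\label{eq:scaling}
 m(\gamma,\kappa)=\kappa^{-2}m(\varepsilon,1),\qquad\varepsilon:=\gamma\kappa^4 .
\end{equation}
We therefore take $\kappa=1$ until Section~\ref{sec:cost}, and we set $L=-\Delta+\vv\cdot\nabla$ and $L^*=-\Delta-\vv\cdot\nabla$. For $\phi\in H_0^2(\Omega)$ the function $L^*\phi$ has zero mean, so the state $T=T(\vv)$ satisfies
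\begin{equation}\label{eq:duality}
 \ip f\phi=\ip{DT}{L^*\phi}\le\norm[0]{DT}\norm[0]{L^*\phi}.
\end{equation}
A fixed $\phi$ gives the bound of \cite{TDG}. In the plane one can do better by letting $\phi$ depend on $\psi$.

\begin{proposition}\label{prop:easy}
Let $f\in L^2(\Omega)$ have nonzero mean. If $\vv\in\Z$, $P\ge1$, and $\norm[0]{\nabla\vv}\le P$, then $\norm[0]{DT}\ge cP^{-3/4}$.
\end{proposition}

\begin{proof}
We may assume $\int_\Omega f>0$. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ with $\int_\Omega(1-\chi)|f|\le\frac12\int_\Omega f$, and fix $G\in C_c^\infty((-1,1);[0,1])$ equal to one near zero. With $\lambda=P^{1/2}$, the function $\phi=1-(1-\chi)G(\psi/\lambda)$ lies in $H_0^2(\Omega)$, and $\ip f\phi\ge\frac12\int_\Omega f$. Let $\psi_\lambda$ be the truncation of $\psi$ at $\pm\lambda$. Integrating $\nabla\psi_\lambda\cdot\nabla\psi$ and $\nabla\psi_\lambda\cdot|\nabla\psi|^2\nabla\psi$ by parts gives
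\[
 \int_{\{|\psi|<\lambda\}}|\vv|^2\le C\lambda P,\qquad
 \int_{\{|\psi|<\lambda\}}|\vv|^4\le C\lambda P^3 .
\]
Since $\vv\cdot\nabla\psi=0$, it follows that
\[
 \norm[0]{L^*\phi}\le C\bigl(1+P/\lambda+(P/\lambda)^{3/2}+(\lambda P)^{1/2}\bigr)\le CP^{3/4},
\]
and \eqref{eq:duality} applies.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section $f\in L^2(\Omega)$, $f\ge f_0>0$, and $\norm[0]{\nabla\vv}\le P$ with $P$ large. We put $\Lambda=\lceil\ln^2P\rceil$, so that $P^Ce^{-c\Lambda}\to0$ for all fixed $c,C>0$. We use the diffusion
\[
 \mathrm dX_t=\vv(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t
\]
in $\R^2$, whose generator is $-L^*$.

The plan is as follows. A small variance forces most of the domain to be connected to the wall by paths of $X$ that accumulate little strain (Lemma~\ref{lem:test}). In the plane, such paths visit only a set of small kinetic energy (Lemma~\ref{lem:reach}). Together these facts show that fast streams are rare, and that the accessible streams are too slow to remove the heat.

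\subsection{Some auxiliary results}

We first smooth the control. Replace $\psi$ by $\psi(\cdot/(1-P^{-4}))$ and mollify at scale $cP^{-4}$. This changes $\vv$ by at most $CP^{-3}$ in $L^2$, hence by at most $CP^{-1}$ in $L^4$. By the energy estimate, $T$ changes by at most $CP^{-1}$ in $H^1$. We may therefore assume that $\psi$ is smooth, that
\begin{equation}\label{eq:smooth}
 \norm[0]{\nabla\vv}\le CP,\qquad |\vv|+|\nabla\vv|\le CP^5,\qquad|\nabla^2\vv|\le CP^9,
\end{equation}
and that $\vv=\bm0$ on the \emph{wall region} $\W:=\{x:\dist(x,\R^2\setminus\Omega)<cP^{-4}\}$. By Sard's theorem, we may add a constant to $\psi$ so that every integer is a regular value.

Call a disc \emph{straight} if $\vv$ does not vanish in it and $|\vv(x)-\vv(y)|\le|\vv(y)|/100$ for all its points $x,y$. Let $r(x)$ be the radius of the largest straight disc centred at $x$, with $r(x)=0$ if $\vv(x)=\bm0$. The function $r$ is $1$-Lipschitz. We define the local flux $\Psi$, the local strain rate $g$, and a number $M$ by
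\[
 \Psi:=|\vv|\,r,\qquad g:=|\vv|/r,\qquad M:=\int_\Omega|\vv|\,g^{1/2},
\]
with $g=0$ where $\vv=\bm0$.

\begin{lemma}\label{lem:g}
We have $g\le CP^5$ and $\norm[0]{g}\le C\Lambda P$.
\end{lemma}

\begin{proof}
Let $B=B(x,r(x))$. Maximality gives $|\vv(x)|\le C\osc_B\vv$. This proves the first bound, and shows that $g\le C(|\nabla\vv|+1)$ where $r\le P^{-9}$. Elsewhere we argue as Brezis and Gallouet~\cite{BG} do. For $y\in B$, the difference between $\vv(y)$ and the mean of $\vv$ over $B$ is at most $C\int_B|\nabla\vv(w)||y-w|^{-1}\,\mathrm dw$. Splitting the integral at $|y-w|=rP^{-5}$ yields
\[
 g(x)^2\le C+C(\ln P)\,r(x)^{-2}\int_B|\nabla\vv|^2 .
\]
We integrate this over each of the $O(\ln P)$ sets on which $r$ has a given dyadic size.
\end{proof}

Fix a parameter $n\in[P^{1/6},P]$. All objects introduced from here on depend on $n$, but the constants do not.

\medskip\noindent\emph{Slits.}
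Choose a maximal family of points $x_p\in\{\Psi\ge n\}$ such that the discs $B(x_p,r_p/1000)$ are disjoint. A subscript $p$ denotes evaluation at $x_p$. Since $r$ is $1$-Lipschitz, the discs $B_p:=B(x_p,r_p/100)$ cover $\{\Psi\ge n\}$, and each disc $B(x_p,r_p/2)$ meets at most $C$ others of the same form. On it, $r$, $|\vv|$, and $g$ are comparable to their values at the centre. By \eqref{eq:smooth}, there are at most $CP^{10}$ indices $p$, and $\Psi_p\le CP^5$. Moreover,
\begin{equation}\label{eq:patch}
 \sum_p\Psi_p^{3/2}\le CM,\qquad
 \int_{B_p\cap\{|\psi-k|<b\}}|\vv|^2\le Cb\Psi_p\quad(k\in\R,\ b>0).
\end{equation}
Let the \emph{slit} $\sigma_p\subset B(x_p,r_p/40)$ be the arc of the gradient line of $\psi$ through $x_p$ on which $|\psi-\psi(x_p)|\le\Psi_p/50$. Every point of $B_p$ is joined to $\sigma_p$ by a streamline arc inside $B(x_p,r_p/4)$. After a small perturbation, the slits lie on distinct gradient lines, so they are disjoint, and their endpoints lie at noninteger levels.

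\medskip\noindent\emph{Contours and blocks.}
A \emph{contour} is a component of a level set $\{\psi=k\}$ with $k\in\mathbb Z$. The contours are finitely many disjoint Jordan curves, and $\W$ lies outside each of them. The \emph{children} of a contour are the outermost contours that it encloses. This is a discrete form of the Reeb tree of $\psi$, and we use its heavy-path decomposition~\cite{ST}. Give each contour a weight, equal to the number of slit endpoints that it encloses. Let each contour that has children select one of largest weight. The maximal chains of selections partition the contours into \emph{branches}. Number the contours along each branch, and call a dyadic interval of these numbers a \emph{block}.

\begin{lemma}\label{lem:blocks}
The contours crossed by $\sigma_p$ split into a family $\mathcal J_p$ of at most $C\Lambda$ blocks. The contours of each block are crossed one after another and have consecutive levels.
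\end{lemma}

\begin{proof}
Since $\psi$ is strictly monotone on $\sigma_p$, each of these contours is crossed once and encloses exactly one endpoint of $\sigma_p$. Those enclosing a given endpoint form a nested sequence in which each is a child of the preceding one. A child that is not selected has at most half the weight of its parent, so the sequence meets $O(\ln P)$ branches. Its part in each branch is an interval of length at most $\Psi_p$, hence a disjoint union of $O(\ln P)$ blocks.
\end{proof}

Let $J\in\bigcup_p\mathcal J_p$ have at least two contours, and let $A_J$ be the closed annulus between the first and the last. Its \emph{trunk} is the union, over the contours of $J$ other than the last, of the regions inside the contour and outside its children. The rest of $A_J$ consists of discs bounded by contours. Let $\psi_J$ be the continuous function on $A_J$ that equals $\psi$ on the trunk and is constant on each of these discs. Then $\vv\cdot\nabla\psi_J=0$. A contour belongs to at most one block of each dyadic length, so
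\begin{equation}\label{eq:overlap}
 \sum_J|\nabla\psi_J|^2\mathbf 1_{A_J}\le C\Lambda|\vv|^2\quad\text{a.e.}
\end{equation}
Each slit $\sigma_p$ with $J\in\mathcal J_p$ crosses $A_J$ in a single arc, which lies in the closure of the trunk. On the universal cover of $A_J$ these arcs lift to a periodic, linearly ordered family of disjoint crosscuts, the \emph{lifted slits}.

We call a continuous curve $\omega:[0,\tau]\to\R^2$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 \int_0^\tau\bigl(g(\omega)+P\bigr)\,\mathrm dt\le n\Lambda,\qquad
 \Bigl|\omega(t)-\omega(s)-\int_s^t\vv(\omega)\Bigr|^2\le\Lambda\,(t-s+P^{-20})
\end{equation}
for all $0\le s\le t\le\tau$.

\begin{lemma}\label{lem:count}
Let an arc in $A_J$ be part of an admissible curve, or let it lie in one of the discs $B(x_p,r_p/4)$. Then any lift of it meets at most $C_0n\Lambda$ lifted slits.
\end{lemma}

\begin{proof}
Suppose first that the arc lies in $B(x_p,r_p/4)$. At most $C$ slits meet this disc, and they lie in $B(x_p,r_p/2)$. If the lift met two lifts of one slit, we would obtain a loop in $A_J\cap B(x_p,r_p/2)$ with nonzero winding number around the inner contour of $J$. That contour would then lie in a straight disc. This is impossible, because it encloses a critical point of $\psi$. Hence at most $C$ lifted slits are met.

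Now let an admissible curve hit $\sigma_p$, and put $t_p=r_p/(10|\vv(x_p)|)$. We have $t_p\ge cP^{-5}$ and $\Lambda t_p=\Lambda r_p^2/(10\Psi_p)=o(r_p^2)$. By the second condition in \eqref{eq:adm}, the curve stays in $B(x_p,r_p/4)$ for the next $t_p$ units of time, unless it ends earlier. A full interval of this kind contributes at least $c$ to $\int g(\omega)\,\mathrm dt$. All visits to slits therefore occur within $Cn\Lambda$ such intervals, and the first case applies to each of them.
\end{proof}

Put $N=\lceil4C_0n\Lambda\rceil$. For $J\in\mathcal J_p$ with at least two contours, fix a lift of $\sigma_p$. The \emph{tube} $Q(p,J)$ is the part of the cover between the $N$th lifted slit before it and the $N$th after it. The flow enters the tube through one of these two slits and leaves through the other. For an open set $\A\subset\R^2$ we define
\[
 E_\A(p,J):=\int_{Q(p,J)}\mathbf 1_\A\,|\nabla\psi_J|^2 ,
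\]
and we put $E_\A(p,J)=0$ if $J$ is a single contour. For fixed $J$, the tubes cover $A_J$ exactly $2N$ times. Thus \eqref{eq:overlap} gives
\begin{equation}\label{eq:tubesum}
 \sum_p\sum_{J\in\mathcal J_p}E_\A(p,J)\le Cn\Lambda^2\int_\A|\vv|^2 .
\end{equation}

\subsection{Crossing a stream tube}

The next lemma says that a tube of small energy flushes a particle out before it can diffuse across. Its proof uses the planar fact that an arc across a strip separates the two ends.

\begin{lemma}\label{lem:cross}
There is an absolute constant $C_1$ with the following property. Let the levels of $\Gamma,\Gamma'\in J$ differ by $a\ge C_1(1+E_\A(p,J)^{1/3})$. Then the lifted diffusion, started at any point of $\Gamma$ in $Q(p,J)$, reaches $\Gamma'$ before leaving $Q(p,J)\cap\A$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Let $Q'$ be the part of the tube cut off by $\Gamma'$ that contains $\Gamma$. For $w>0$, let $u\in[0,1]$ solve
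\[
 L^*u+w\mathbf 1_{\A^c}u=0\quad\text{in }Q',
\]
with $u=1$ on $\Gamma'$ and $u=0$ on the rest of $\partial Q'$. By the Feynman--Kac formula, $u$ dominates the probability in question. Suppose that this probability exceeds $1/2$ at some $x_0\in\Gamma$.

Let $\Gamma''$ be the contour of $J$ next to $\Gamma'$ in $Q'$. Choose a function $F$ of $\psi_J$ that is supported between the levels of $\Gamma$ and $\Gamma''$, equals one on the middle half of that range, and satisfies $0\le F\le1$ and $|\nabla F|\le C|\nabla\psi_J|/a$. Since $\vv\cdot\nabla F=0$, testing with $F^2u$ gives
\begin{equation}\label{eq:cacc}
 \int_{Q'}F^2\Bigl(\frac12|\nabla u|^2+w\mathbf 1_{\A^c}u^2\Bigr)\le2\int_{Q'}u^2|\nabla F|^2 .
\end{equation}

By the maximum principle, the component of $\{u>1/2\}$ containing $x_0$ approaches $\Gamma'$. It therefore contains a simple arc that crosses the strip between $\Gamma$ and $\Gamma''$. Let $U$ be the part of this strip between the arc and the outflow slit. Take a smooth nondecreasing $H$ with $H=0$ on $[0,1/8]$ and $H=1$ on $[1/4,1]$. Put $h=H(u)$ on $U$ and $h=1$ on the rest of the strip. Then $h$ is Lipschitz, and it equals $0$ on the outflow slit and $1$ on the inflow slit. We test the inequality $L^*u\le0$ with $F^2H'(u)\mathbf 1_U$ and use $H'(u)\le Cu$ and \eqref{eq:cacc}. This yields
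\[
 \frac a4\le\int_{\text{inflow}}F^2|\mathrm d\psi|=-\int F^2\,\vv\cdot\nabla h
 \le-\int_U\nabla\bigl(F^2H'(u)\bigr)\cdot\nabla u\le C\int_{Q'}u^2|\nabla F|^2 .
\]
As $w\to\infty$, the function $u$ decreases, and by \eqref{eq:cacc} it tends to zero almost everywhere on $\A^c\cap\{F>0\}$. Hence $a\le Ca^{-2}E_\A(p,J)$, which is false if $C_1$ is large.
\end{proof}

\subsection{The set reached from the wall}

Let $Z_p$ be the set of the first and last levels of the blocks in $\mathcal J_p$, so that $|Z_p|\le C\Lambda$. Starting from $\A_0=\R^2$, we define integers $b_i(p)$ and open sets $\A_i$ by
\begin{align*}
 b_i(p)&:=1+\Lambda\Bigl\lceil C_1\Bigl(1+\max_{J\in\mathcal J_p}E_{\A_i}(p,J)^{1/3}\Bigr)\Bigr\rceil,\\
 \A_{i+1}&:=\{\Psi<n\}\cup\bigcup_p\bigl\{x\in B_p:\dist(\psi(x),Z_p)<3b_i(p)\bigr\},
\end{align*}
and we put $\A^n:=\A_\Lambda$.

An arc is \emph{forbidden} if, for some $i<\Lambda$, some $p$, and some $J\in\mathcal J_p$, it lies in $\A_i$, has a lift in $Q(p,J)$, and joins two contours of $J$ whose levels differ by $b_i(p)$. A curve is \emph{good} if it is admissible and contains no forbidden arc. A \emph{chain} is the union of two good curves with the same final point, the first of which starts in $\W$.

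\begin{lemma}\label{lem:reach}
Every chain lies in $\A^n$, and
\begin{equation}\label{eq:energy}
 \int_{\A^n}|\vv|^2\le1+C\Lambda^4\sqrt n\,M .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a chain lies in $\A_i$, with $i<\Lambda$, but contains a point $y\notin\A_{i+1}$. Then $y\in B_p$ for some $p$, and $\dist(\psi(y),Z_p)\ge3b$, where $b=b_i(p)$. The streamline arc from $y$ to $\sigma_p$ therefore lies in $A_J$ for some $J\in\mathcal J_p$, at a level at least $3b$ away from both ends of $J$. Follow the chain from $y$ towards $\W$ until it first meets $\partial A_J$. This route consists of at most two arcs of good curves, and it meets at least $3b$ consecutive contours of $J$. One of the two arcs thus joins contours whose levels differ by $b$. Lift the streamline arc and the route, starting from the fixed lift of $\sigma_p$. By Lemma~\ref{lem:count}, the lift meets fewer than $N$ lifted slits, so it stays in $Q(p,J)$. We have found a forbidden arc, which is a contradiction. The first assertion follows by induction.

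Let $\mathcal E_i=\int_{\A_i}|\vv|^2$. On $\{\Psi<n\}$ we have $|\vv|^2=|\vv|(g\Psi)^{1/2}\le\sqrt n\,|\vv|g^{1/2}$. Using \eqref{eq:patch}, H\"older's inequality, \eqref{eq:tubesum}, and Young's inequality, we obtain
\begin{align*}
 \mathcal E_{i+1}&\le\sqrt n\,M+C\Lambda\sum_p\Psi_pb_i(p)\\
 &\le\sqrt n\,M+C\Lambda^2M+C\Lambda^2M^{2/3}(n\Lambda^2\mathcal E_i)^{1/3}
 \le\tfrac12\mathcal E_i+C\Lambda^4\sqrt n\,M .
\end{align*}
Since $2^{-\Lambda}\mathcal E_0\le1$, this proves \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:test}
Let $V\ge(g+P)/n$ be bounded and measurable on $\R^2$. Let $\mathcal R$ be the union of all chains whose two curves satisfy $\int V(\omega)\,\mathrm dt\le\Lambda$. Then
\[
 \int_{\Omega\setminus\mathcal R}f\le2\norm[0]{DT}\bigl(\norm[0]{V}+1\bigr).
\]
\end{lemma}

\begin{proof}
Stop $X$ at the time $\zeta$ at which $\int_0^tV(X)$ reaches an independent standard exponential variable. Call a curve $V$-good if it is good and $\int V(\omega)\,\mathrm dt\le\Lambda$. We claim that, for every starting point, $X|_{[0,\zeta]}$ is $V$-good except with probability $\eta\le P^Ce^{-c\Lambda}$.

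The bound on $\int V$ fails with probability $e^{-\Lambda}$. It implies the first condition in \eqref{eq:adm} and $\zeta\le\Lambda$. The second condition holds on $[0,\Lambda]$ except with probability $P^Ce^{-c\Lambda}$, by Gaussian tail bounds on a time grid of step $P^{-20}$. Now suppose that the path is admissible and contains a forbidden arc. Consecutive contours are at least $cP^{-5}$ apart. Hence, at some grid time, the path lies between the first two contours that it has to cross. From then on it makes $\Lambda$ successive crossings of width $(b_i(p)-1)/\Lambda$ without leaving $Q(p,J)\cap\A_i$. By Lemma~\ref{lem:cross} and the strong Markov property, this has conditional probability at most $2^{-\Lambda}$. There are at most $P^C$ choices of the grid time, of $i,p,J$, of the contours, and of the lift. The claim follows.

Let $\mathcal R_1\supset\W$ be the set of final points of $V$-good curves that start in $\W$. Like $\mathcal R$, it is an analytic set and hence measurable. The function $\phi(x):=\mathbb P_x(X_\zeta\notin\mathcal R_1)$ belongs to $H^2_{\rm loc}(\R^2)$ and solves
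\[
 L^*\phi=V(\mathbf 1_{\mathcal R_1^c}-\phi),\qquad\text{so that}\qquad|L^*\phi|\le V .
\]
By the claim, $\phi\le\eta$ on $\W$ and $\phi\ge1-\eta\ge1/2$ outside $\mathcal R$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ with $|\nabla\chi|^2+|\Delta\chi|\le CP^8$ and $\chi=1$ within distance $c'P^{-4}$ of $\Omega\setminus\W$, where $c'$ is small. On $\W$ we have $\vv=\bm0$ and $\Delta\phi=V\phi\ge0$. Caccioppoli's inequality therefore bounds $\nabla\phi$ in $L^2(\operatorname{supp}\nabla\chi)$ by $P^C\eta$. Thus $\norm[0]{L^*(\chi\phi)}\le\norm[0]{V}+1$, and we apply \eqref{eq:duality} to $\chi\phi$.
\end{proof}

\begin{theorem}[Lower bound for the variance]\label{thm:lower}
Let $f\in L^2(\Omega)$ and $f\ge f_0>0$. There are constants $c,C,P_0>0$ such that, for all $P\ge P_0$ and all $\vv\in\Z$ with $\norm[0]{\nabla\vv}\le P$,
\[
 \norm[0]{DT(\vv)}\ge cP^{-2/3}(\ln P)^{-C}.
\]
\end{theorem}

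\begin{proof}
It suffices to treat the smoothed control. We write $\preceq$ for an inequality that holds up to a factor $C\Lambda^C$. Put
\[
 \delta:=\max\{\norm[0]{DT},P^{-5/6}\},\qquad Y:=1+\norm[L^{4/3}(\Omega)]{\vv}.
\]
We may assume $\delta\le P^{-2/3}$. By H\"older's inequality and Lemma~\ref{lem:g}, $M\preceq P^{1/2}Y$. Apply Lemma~\ref{lem:test} with $V=(g+P)/n$, and recall that $\mathcal R\subset\A^n$ and $f\ge f_0$. Together with \eqref{eq:energy}, this gives
\begin{equation}\label{eq:two}
 |\Omega\setminus\A^n|\preceq\frac{\delta P}{n},\qquad\int_{\A^n}|\vv|^2\preceq\sqrt{nP}\,Y
 \qquad(P^{1/6}\le n\le P).
\end{equation}

We first bound $Y$. Let $n_k=2^k\delta P$ for $0\le k\le K$, where $P/2<n_K\le P$. By H\"older's inequality and \eqref{eq:two},
\[
 \int_{\A^{n_{k+1}}\setminus\A^{n_k}}|\vv|^{4/3}
 \preceq2^{-k/3}\bigl(\sqrt{n_{k+1}P}\,Y\bigr)^{2/3}\preceq(\delta^{1/2}PY)^{2/3},
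\]
and the same final bound holds on $\A^{n_0}$. The set $\Omega\setminus\A^{n_K}$ has measure $\preceq\delta$. Since $\norm[L^4(\Omega)]{\vv}\le CP$, it contributes $\preceq(\delta^{1/2}P)^{4/3}$. Summing these $O(\ln P)$ terms, we obtain $Y^{4/3}\preceq(\delta^{1/2}PY)^{2/3}+(\delta^{1/2}P)^{4/3}$, and so
\begin{equation}\label{eq:Y}
 Y\preceq\delta^{1/2}P .
\end{equation}

Next we take
\[
 n=\Lambda^2\delta P,\qquad V=\frac{g+P}{n}+\Lambda^2|\vv|\mathbf 1_{\A^n}.
\]
Each curve of a chain in Lemma~\ref{lem:test} lies in $\A^n$. It therefore satisfies $\int|\vv(\omega)|\,\mathrm dt\le1/\Lambda$, and it lasts at most $\Lambda^3\delta$. By \eqref{eq:adm}, its diameter is $o(1)$ as $P\to\infty$. Hence $\mathcal R\cap\Omega$ lies within $o(1)$ of $\partial\Omega$, and Lemma~\ref{lem:test} gives
\[
 c\le\int_{\Omega\setminus\mathcal R}f\le\frac C\Lambda+2\delta+2\delta\Lambda^2\Bigl(\int_{\A^n}|\vv|^2\Bigr)^{1/2}.
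\]
The first two terms on the right tend to zero. By \eqref{eq:two} and \eqref{eq:Y}, the last integral is $\preceq\delta P^2$. Thus $1\preceq\delta^{3/2}P$. For large $P$ this forces $\delta>P^{-5/6}$, so $\delta=\norm[0]{DT}$, and the theorem follows.
\end{proof}

\section{The upper bound}\label{sec:upper}

In this section $f\in C^\infty(\overline\Omega)$, $f\ge0$, and $f\not\equiv0$. The notation of Section~\ref{sec:lower} is no longer in force.

We prescribe the isotherms and solve for the flow. Each isotherm is corrugated, in the spirit of convex integration~\cite{Nash}, until conduction across it carries exactly the heat produced inside. The corrugations refine towards the wall, as in the branching flows of \cite{DT,Tob}. Their scales are chosen differently here, so that the enstrophy is summable over the generations.

\subsection{Exact solutions with prescribed isotherms}

Write $\Omega=\{se^{2\pi\mathrm i\xi}:0\le s<R(\xi)\}$, with $R$ positive and Lipschitz on $\mathbb T=\R/\mathbb Z$. Let $\varphi_s$ be a standard mollifier, and put
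\[
 \lambda(\xi,z):=(\varphi_{\nu z}*\ln R)(\xi)-z\ln2,\qquad z>0.
\]
For small fixed $\nu$ we have $-1\le\lambda_z\le-1/4$. With $\rho=\min\{z,1\}$, we also have $|\partial^\alpha\lambda|\le C_\alpha\rho^{1-|\alpha|}$ for $|\alpha|\ge1$. Let $H$ be a diffeomorphism of $\R^2$ that is the identity outside a compact subset of $\Omega$ and satisfies $f(H(0))>0$. Then
\[
 \mathcal F(\xi,z):=H\bigl(e^{\lambda(\xi,z)+2\pi\mathrm i\xi}\bigr)
\]
maps $\mathbb T\times(0,\infty)$ diffeomorphically onto $\Omega\setminus\{H(0)\}$. The distance of $\mathcal F$ from $\partial\Omega$ is comparable to $\rho$, and its distance from $H(0)$ is comparable to $2^{-z}$. The matrix $2^z\nabla\mathcal F$ and its inverse are bounded, with derivatives of order $\alpha$ bounded by $C_\alpha\rho^{-|\alpha|}$. We define
\[
 \mathsf J:=|\det\nabla\mathcal F|,\qquad A:=\mathsf J\,(\nabla\mathcal F)^{-1}(\nabla\mathcal F)^{-\top},\qquad
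 \sigma(\xi,z):=\int_z^\infty(f\circ\mathcal F)\,\mathsf J\,\mathrm dz' .
\]
The matrix $A$ is uniformly elliptic. Since $f\ge0$ and $f(H(0))>0$,
\begin{equation}\label{eq:chart}
 \sigma\asymp4^{-z},\qquad|\partial^\alpha A|+4^z|\partial^\alpha\sigma|\le C_\alpha\rho^{-|\alpha|}.
\end{equation}

\begin{lemma}\label{lem:exact}
Let $Y(\xi,t)>0$ and $\vartheta(t)>0$ be smooth, with $Y_t>0$. Evaluate $A$ and $\sigma$ at $(\xi,Y)$, and put
\[
 Q:=A_{22}-2A_{12}Y_\xi+A_{11}Y_\xi^2,\qquad
 \Phi(\xi,t):=\int_0^\xi\Bigl(\frac{\vartheta Q}{Y_t}-\sigma\Bigr)\mathrm d\xi' .
\]
Suppose that $\Phi(1,t)=0$ for all $t$. In the coordinates $x=\mathcal F(\xi,Y(\xi,t))$, define
\[
 T:=\int^t\vartheta,\qquad\psi:=A_{12}-A_{11}Y_\xi+\Phi_t/\vartheta .
\]
Then $LT=f$ with $\vv=\pm\curl\psi$, where the sign is fixed by the orientation of $\mathcal F$.
\end{lemma}

\begin{proof}
The area element in these coordinates is $\mathsf JY_t\,\mathrm d\xi\,\mathrm dt$, and
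\begin{gather*}
 \mathsf JY_t\,\Delta T=\vartheta\,\partial_\xi(A_{12}-A_{11}Y_\xi)+\partial_t(\vartheta Q/Y_t),\\
 \mathsf JY_t\,f=-\partial_t[\sigma(\xi,Y)],\qquad\mathsf JY_t\,\vv\cdot\nabla T=\vartheta\psi_\xi .
\end{gather*}
The third expression is the sum of the first two, by the definition of $\psi$.
\end{proof}

\subsection{Corrugated isotherms}

Let $k\ge2$ and $\delta=4^{-k}$. For $-k\le i\le k$, we set
\[
 \ell_i:=2^{i-k},\qquad
 z_i:=\begin{cases}\max\{8^i,\ell_i\},&i\le0,\\1+i,&i\ge0,\end{cases}\qquad
 \rho_i:=\min\{z_i,1\}.
\]
Then $z_{-k}=\delta$, $\ell_i\le\rho_i$, and $z_{i+1}-z_i\asymp\rho_i\asymp\rho_{i+1}$.

We choose smooth cutoffs $\eta_i,\chi_i:[z_{-k},z_k]\to[0,1]$ whose $b$th derivatives are $O(\rho_i^{-b})$. On $[z_i,z_{i+1}]$ only those with indices $i$ and $i+1$ are nonzero, and they behave as follows. Inside the first third, $\eta_{i+1}$ rises from $0$ to $1$. Inside the middle third, $\chi_i=1-\chi_{i+1}$ falls from $1$ to $0$. Inside the last third, $\eta_i$ falls from $1$ to $0$. Otherwise they are constant. In particular, $\eta_i=1$ near the support of $\chi_i$. For a constant $\mu>0$, we put
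\begin{equation}\label{eq:theta}
 \vartheta:=\mu\sum_i\chi_i\,4^{-z_i}\ell_i^2/\rho_i^2 .
\end{equation}

\begin{lemma}\label{lem:corr}
There is $\mu>0$, independent of $k$, and a smooth $Y$ on $\mathbb T\times[z_{-k},z_k]$ such that $\Phi(1,\cdot)=0$, $Y\ge t$, and $Y_t\asymp1$. For $t\in[z_i,z_{i+1}]$,
\begin{equation}\label{eq:Ybounds}
 \rho_i^{-1}|\partial_\xi^a\partial_t^b(Y-t)|+4^{z_i}\ell_i^{-1}|\partial_\xi^a\partial_t^b\Phi|\le C_{a,b}\,\ell_i^{-a}\rho_i^{-b}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta\in C_c^\infty((0.45,0.55))$ satisfy $0\le\beta\le b_0$ and $\beta'\ge-1$. We fix $b_0\le1/100$ so small that $|\dot\eta_i|\rho_ib_0\le1/2$. By letting $\beta$ rise steeply, we can make $K:=\max\beta'$ and $\int(\beta')_+^3$ as large as we wish.

A \emph{lane} of generation $i$ is a dyadic interval $I=[\xi_I,\xi_I+\ell_i]\subset\mathbb T$. We place one bump in each lane and let it slide sideways:
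\[
 Y(\xi,t):=t+\sum_i\sum_I\eta_i(t)\,\rho_i\,\beta\Bigl(\frac{\xi-\xi_I}{\ell_i}-s_I(t)\Bigr).
\]
As long as $0\le s_I\le1/20$, generation $i$ is supported where $\xi/\ell_i\in(0.4,0.6)+\mathbb Z$, and generation $i+1$ where $\xi/\ell_i\in(0.8,1.2)+2\mathbb Z$. The bumps present at any $t$ thus have disjoint supports. The shifts will move only when $\chi_i\ne0$, and $\eta_i=1$ at such times. On the bump of $I$ we then have
\[
 Y_t=Y_t^0-u_I\beta',\qquad Y_t^0:=1+\dot\eta_i\rho_i\beta\in[\tfrac12,\tfrac32],\qquad u_I:=\rho_i\dot s_I ,
\]
with $Y_t^0=1$ whenever $u_I\ne0$. Off the bumps we put $Y_t^0=1$.

Regard the shifts $s$ and the speeds $u$ as independent variables. For a lane $I$ of generation $i$, define the flux deficit when nothing slides, and the extra flux due to sliding, by
\[
 d_I(t,s):=\int_I\Bigl(\sigma-\frac{\vartheta Q}{Y_t^0}\Bigr)\mathrm d\xi,\qquad
 G_I(t,s_I,u):=\vartheta\int_IQ\,\frac{u\beta'}{1-u\beta'}\,\mathrm d\xi .
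\]
The second quantity is needed only where $\eta_i=1$. There $\widehat Q:=Q\ell_i^2/\rho_i^2$ satisfies $c\beta'^2\le\widehat Q\le C(1+\beta'^2)$ on the bump, with constants independent of $\beta$. Since $\beta'/(1-u\beta')^2\ge\beta'$ for $0\le u<1/K$, we obtain
\[
 \partial_uG_I\ge\vartheta\int_IQ\beta'\,\mathrm d\xi\ge\vartheta\rho_i^2\ell_i^{-1}\Bigl(c\int(\beta')_+^3-2C\Bigr).
\]
We fix $\beta$ so that the last bracket exceeds one and $K$ is large. We then fix $\mu$ so small that $\vartheta Q/Y_t^0\le\sigma/2$ everywhere. With these choices,
\[
 d_I\asymp4^{-z_i}\ell_i,\qquad\partial_uG_I\ge c\,4^{-z_i}\ell_i,\qquad G_I|_{u=0}=0 .
\]
Moreover, $4^{z_i}\ell_i^{-1}G_I\to\infty$ as $u\to1/K$, uniformly in all other variables, because $\int(\beta')_+^3/(K-\beta')$ diverges. Hence the equations
\begin{equation}\label{eq:ode}
 G_I(t,s_I,\rho_i\dot s_I)=\chi_i(t)\,d_I(t,s),\qquad s_I(z_{-k})=0,
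\end{equation}
with $\dot s_I=0$ where $\chi_i=0$, form a smooth system of ordinary differential equations in normal form. Its solution satisfies $0\le\rho_i\dot s_I\le u_*<1/K$, with $u_*$ independent of $k$ and $I$. The support of $\chi_i$ has length at most $C\rho_i$, so $s_I\le C/K<1/20$. The solution therefore exists on all of $[z_{-k},z_k]$, and $Y_t\asymp1$.

Let $t\in[z_i,z_{i+1}]$, and let $I$ be a lane of generation $i+1$ with halves $I_1,I_2$. Since $d_I=d_{I_1}+d_{I_2}$, equation \eqref{eq:ode} gives
\[
 \int_I\Bigl(\frac{\vartheta Q}{Y_t}-\sigma\Bigr)\mathrm d\xi=G_I+G_{I_1}+G_{I_2}-d_I=(\chi_{i+1}+\chi_i-1)\,d_I=0 .
\]
Thus $\Phi$ vanishes at all multiples of $\ell_{i+1}$.

On this interval of $t$, the system \eqref{eq:ode} splits into groups of three equations, one group for each such $I$. In the variables $\xi/\ell_i$ and $t/\rho_i$, the functions $4^{z_i}\ell_i^{-1}d_I$ and $4^{z_i}\ell_i^{-1}G_I$ have uniformly bounded derivatives of every order for $u\le u_*$. This follows from \eqref{eq:chart} and $\ell_i\le\rho_i$. Differentiating \eqref{eq:ode} therefore yields $|\partial_t^bs_I|\le C_b\rho_i^{-b}$, which proves the bound for $Y$. The bound for $\Phi$ follows by integrating in $\xi$ from the nearest multiple of $\ell_{i+1}$.
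\end{proof}

\begin{theorem}[Upper bound for the variance]\label{thm:upper}
Let $f\in C^\infty(\overline\Omega)$ and $f\ge0$. For every $P\ge1$ there is a smooth, compactly supported $\vv\in\Z$ with $\norm[0]{\nabla\vv}\le P$ and $\norm[0]{DT(\vv)}\le CP^{-2/3}$.
\end{theorem}

\begin{proof}
For bounded $P$ we take $\vv=\bm0$. It then suffices to construct, for each $\delta=4^{-k}$, a control with $\norm[0]{\nabla\vv}\le C\delta^{-3/2}$ and $\norm[0]{DT}\le C\delta$.

Let $\psi$ be given by Lemmas~\ref{lem:exact} and~\ref{lem:corr}. Let $\omega(t)\in[0,1]$ equal one on $[z_{-k+1},z_{k-1}]$ and vanish near $z_{-k}$ and $z_k$, with the same derivative bounds as the other cutoffs. We put
\[
 \vv:=\pm\curl(\omega\psi),\qquad\widetilde T:=\int_{z_{-k}}^t\omega\vartheta,
\]
and we extend $\vv$ by zero and $\widetilde T$ by constants to $\Omega$.

The part of $\Omega$ where $z_i\le t\le z_{i+1}$ has area at most $C4^{-z_i}\rho_i$. On it, \eqref{eq:theta} and \eqref{eq:Ybounds} give $|\psi|\le C\rho_i/\ell_i$. Each derivative in $x$ costs a factor $C2^{z_i}/\ell_i$, since $\partial_\xi|_z=\partial_\xi-(Y_\xi/Y_t)\partial_t$ and $\partial_z=Y_t^{-1}\partial_t$. Consequently $|\vv|\le C\max_i2^{z_i}\rho_i\ell_i^{-2}\le C/\delta$, and
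\[
 \norm[0]{\nabla\vv}^2\le C\sum_i4^{z_i}\rho_i^3\ell_i^{-6}
 \le C\delta^{-3}\Bigl(\sum_{i\le0}\bigl(8^i+8^{-(i+k)}\bigr)+\sum_{i\ge0}16^{-i}\Bigr)\le C\delta^{-3}.
\]

For $i\le0$ we have $\ell_i^2=4^i\delta\le\delta z_i^{2/3}$. Hence $\vartheta\le C\delta t^{-4/3}$ for $t\le1$, while $\vartheta\le C\delta$ for $t\ge1$. Let $T_*$ be the value of $\widetilde T$ at $t=1$. Then $|\widetilde T-T_*|\le C\delta(z^{-1/3}+z)$ throughout $\Omega$. The area element is comparable to $4^{-z}\,\mathrm d\xi\,\mathrm dz$, so $\norm[0]{\widetilde T-T_*}\le C\delta$.

It remains to compare $T$ with $\widetilde T$. By Lemma~\ref{lem:exact} and the derivative bounds above, $L\widetilde T-f=R_1+R_2$. Here $|R_1|\le C$ is supported in a disc of radius $C\sqrt\delta$ around $H(0)$, and $|R_2|\le C/\delta$ is supported within distance $C\delta$ of $\partial\Omega$. Let $e_1,e_2\in H_0^1(\Omega)$ solve $Le_1=R_1$ and $Le_2=R_2$, so that $\widetilde T-T=e_1+e_2$.

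The Dirichlet inverse of $L^*$ maps $L^2$ to $L^\infty$ with a norm independent of $\vv$. Indeed, the convection term drops out of Stampacchia's truncation argument; see also \cite{BKNR}. By duality,
\[
 \norm[0]{e_1}\le C\norm[L^1(\Omega)]{R_1}\le C\delta .
\]
For $e_2$, consider the diffusion generated by $-L$. From any point within $C\delta$ of $\partial\Omega$, it leaves $\Omega$ before time $\delta^2$ with probability at least $c$. This follows from the exterior cone condition and Girsanov's theorem, since $|\vv|\le C/\delta$. By the strong Markov property, the expected total time that it spends in this layer before leaving $\Omega$ is at most $C\delta^2$. Thus $|e_2|\le C\delta$, and $\norm[0]{DT}\le\norm[0]{T-T_*}\le C\delta$.
\end{proof}

\section{The optimal cost and its finite element approximation}\label{sec:cost}

We now allow any $\kappa>0$, and we recall that $\varepsilon=\gamma\kappa^4$.

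\subsection{The continuous problem}

\begin{theorem}[Exponent of the optimal cost]\label{thm:main}
Let $\Omega\subset\R^2$ be bounded and star-shaped with respect to a disc. There is $\varepsilon_0=\varepsilon_0(\Omega,f)>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $f\in L^2(\Omega)$ and $f\ge f_0>0$, then $m(\gamma,\kappa)\ge c(\gamma/\kappa)^{2/5}|\ln\varepsilon|^{-C}$.
\item If $f\in C^\infty(\overline\Omega)$ and $f\ge0$, then $m(\gamma,\kappa)\le C(\gamma/\kappa)^{2/5}$.
\item If $f\in L^2(\Omega)$ has nonzero mean, then $m(\gamma,\kappa)\ge c\gamma^{3/7}\kappa^{-2/7}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scaling}, we may take $\kappa=1$ and $\gamma=\varepsilon$. Let $P=\varepsilon^{-3/10}$. A control with $\norm[0]{\nabla\vv}\ge P$ costs at least $\varepsilon^{2/5}/2$, and Theorem~\ref{thm:lower} applies to all other controls. This proves (a). Theorem~\ref{thm:upper} with the same $P$ proves (b). For (c) we argue as for (a), with $P=\varepsilon^{-2/7}$ and Proposition~\ref{prop:easy}.
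\end{proof}

The theorem also describes the minimizers, and the share of the regularization term $J_{\rm reg}=\frac\gamma2\norm[0]{\nabla\vv}^2$ in the cost, which can be read off from tables such as those of \cite{WZ}.

\begin{corollary}
Let $f\in C^\infty(\overline\Omega)$ and $f\ge f_0>0$. For small $\varepsilon$, every global minimizer satisfies
\[
 \norm[0]{DT}\approx\kappa^{-1}\varepsilon^{1/5},\qquad\norm[0]{\nabla\vv}\approx\kappa\,\varepsilon^{-3/10},
\]
where $\approx$ means equality up to factors between $c|\ln\varepsilon|^{-C}$ and $C$. For fixed $\kappa$ and any choice of global minimizers,
\[
 \lim_{\gamma\to0}\frac1{|\ln\gamma|}\int_\gamma^1\frac{J_{\rm reg}(s)}{m(s,\kappa)}\,\frac{\mathrm ds}s=\frac25 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b) bounds both norms from above. Theorem~\ref{thm:lower} turns the upper bound for each norm into the lower bound for the other. The function $m(\cdot,\kappa)$ is a minimum of affine functions. It is therefore concave, and $s\,\partial_sm=J_{\rm reg}(s)$ wherever it is differentiable. The integral thus equals $\ln m(1,\kappa)-\ln m(\gamma,\kappa)$.
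\end{proof}

\subsection{The discrete problem}

Let $\Omega=(0,1)^2$. Divide it into $N^2$ equal squares, $N\ge2$, and cut each square along both diagonals. This criss-cross mesh has $4N^2$ triangles, the number reported in \cite{WZ}. Let $S_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Let $RT_{0,h}^0$ be the lowest-order Raviart--Thomas space with zero normal trace, and let $\Z_h$ consist of the divergence-free fields in $S_h^2\oplus RT_{0,h}^0$. With $c(\bm w;\eta,\phi)=\int_\Omega(\bm w\cdot\nabla\eta)\phi$, the scheme of \cite{WZ} is
\begin{equation}\label{eq:discrete}
\begin{aligned}
 &m_h(\gamma,\kappa):=\min_{\vv_h\in\Z_h}\ \frac12\norm[0]{DT_h}^2+\frac\gamma2\norm[V,h]{\vv_h}^2,\\
 &\kappa\ip{\nabla T_h}{\nabla\phi_h}+c(\vv_h;T_h,\phi_h)=\ip f{\phi_h}\qquad\forall\phi_h\in S_h,
\end{aligned}
\end{equation}
where $T_h\in S_h$. We use only that $\norm[V,h]{\cdot}$ is a norm independent of $\gamma$ and $\kappa$.

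In the continuous problem, the equation $\vv\cdot\nabla\theta=f$ has no smooth solution with $f>0$, as integration over $\Omega$ shows. Its discrete counterpart is solvable.

\begin{lemma}\label{lem:jac}
Let $f\in L^2(\Omega)$ be positive almost everywhere. There are $\bm w_h\in\Z_h$ and $\theta_h\in S_h$ such that $c(\bm w_h;\theta_h,\phi_h)=\ip f{\phi_h}$ for all $\phi_h\in S_h$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the hat functions of the interior vertices $x_i$. There are at least five of them, and $\ip f{\lambda_i}>0$ for each. We can therefore choose $\theta_h$ with $\ip f{\theta_h}=0$ whose interior nodal values are distinct and nonzero. By linear algebra, it suffices to show that any $\phi_h$ with $c(\bm w;\theta_h,\phi_h)=0$ for all $\bm w\in\Z_h$ is a multiple of $\theta_h$.

For an affine function $p$, we have
\[
 \curl(\lambda_ip)=2\lambda_i\curl p+(p\curl\lambda_i-\lambda_i\curl p).
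\]
The first term lies in $S_h^2$. The second is a Raviart--Thomas field on each triangle. It lies in $RT^0_{0,h}$, because the other two terms have continuous normal components that vanish on $\partial\Omega$. Hence $\curl(\lambda_ip)\in\Z_h$. Let $d_K=\det(\nabla\theta_h,\nabla\phi_h)$ on the triangle $K$, and let $b_K$ be its barycentre. Integration by parts gives
\[
 0=\int_\Omega\lambda_ip\,\det(\nabla\theta_h,\nabla\phi_h)=\frac13\sum_{K\ni x_i}|K|\,d_K\,p\Bigl(\frac{x_i+3b_K}4\Bigr).
\]
Thus, if $d_K$ vanishes on all triangles at $x_i$ except some whose barycentres are affinely independent, it vanishes on those as well.

We have $d_K=0$ whenever $K$ has an edge on $\partial\Omega$. Applying the rule at the centres of the squares adjacent to $\partial\Omega$, we find $d_K=0$ in all these squares. We treat the other squares row by row, from the bottom and from the left. At the lower left corner of the current square only two triangles are undecided, so $d_K=0$ on them. The rule at the centre then settles the other two. Hence $\nabla\phi_h=c_K\nabla\theta_h$ on every $K$. Since $\theta_h$ is nonconstant on every interior edge, all $c_K$ are equal.
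\end{proof}

\begin{theorem}[Discrete optimal cost]\label{thm:discrete}
Let $f\in L^2(\Omega)$ be positive almost everywhere, and fix a criss-cross mesh of the unit square. There are constants $c_h,C_h>0$, independent of $\gamma$ and $\kappa$, such that
\[
 c_h\gamma^{1/2}\le m_h(\gamma,\kappa)\le C_h\gamma^{1/2}\qquad\text{whenever }\varepsilon\le1 .
\]
Consequently, $m_h/m\le C_h\varepsilon^{1/14}$ for small $\varepsilon$. If $f\ge f_0>0$, then $m_h/m\le C_h\varepsilon^{1/10}|\ln\varepsilon|^C$.
\end{theorem}

\begin{proof}
Take $\vv_h=\tau\bm w_h$ with $\tau=\gamma^{-1/4}$. By Lemma~\ref{lem:jac}, the function $e_h=T_h-\theta_h/\tau$ satisfies
\[
 \kappa\ip{\nabla e_h}{\nabla\phi_h}+c(\vv_h;e_h,\phi_h)=-\kappa\tau^{-1}\ip{\nabla\theta_h}{\nabla\phi_h}.
\]
Since $c(\vv_h;e_h,e_h)=0$, we obtain $\norm[0]{\nabla e_h}\le\tau^{-1}\norm[0]{\nabla\theta_h}$. The cost is therefore at most $C_h(\tau^{-2}+\gamma\tau^2)=2C_h\gamma^{1/2}$.

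Conversely, $\norm[0]{D\,\cdot}$ is a norm on $S_h$. Testing \eqref{eq:discrete} with one hat function gives $1\le C_h(\kappa+\norm[V,h]{\vv_h})\norm[0]{DT_h}$. If $\norm[V,h]{\vv_h}\ge\kappa$, the cost is at least $\gamma^{1/2}\norm[V,h]{\vv_h}\norm[0]{DT_h}\ge c_h\gamma^{1/2}$. Otherwise it is at least $c_h\kappa^{-2}\ge c_h\gamma^{1/2}$. The ratios follow from Theorem~\ref{thm:main}(c) and~(a).
\end{proof}

This does not conflict with the error estimates of \cite{WZ}, which let $h\to0$ for fixed $\gamma$ and $\kappa$. It shows that pointwise mass conservation alone does not make the computed optimal value reliable in the opposite order of limits.

\section*{Conclusion}

For a smooth, uniformly positive source in a planar domain that is star-shaped with respect to a disc, the optimal convection-cooling cost is $(\gamma/\kappa)^{2/5}$ up to a power of $|\ln(\gamma\kappa^4)|$. It is the nesting of closed streamlines that excludes the exponent $1/2$. On a fixed criss-cross mesh the divergence-free scheme has that excluded exponent, and it underestimates the cost by an unbounded factor.

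Two questions remain open. We do not know whether the logarithm in the lower bound can be removed. For smooth nonnegative sources that vanish somewhere, including the source $2\pi^2\sin(\pi x)\sin(\pi y)$ of \cite{HHM,WZ}, we have only placed the cost between constant multiples of $\gamma^{3/7}$ and $\gamma^{2/5}$ for fixed $\kappa$.

\begin{thebibliography}{99}

\bibitem{BKNR} H.~Berestycki, A.~Kiselev, A.~Novikov, and L.~Ryzhik, \emph{The explosion problem in a flow}, J. Anal. Math., 110 (2010), pp.~31--65.

\bibitem{BF} P.~Bl\"oss Braga and G.~Fantuzzi, \emph{Optimizing bounds for energy-constrained optimal cooling problems in two dimensions}, arXiv:2608.14334, 2026.

\bibitem{BG} H.~Brezis and T.~Gallouet, \emph{Nonlinear Schr\"odinger evolution equations}, Nonlinear Anal., 4 (1980), pp.~677--681.

\bibitem{DT} C.~R.~Doering and I.~Tobasco, \emph{On the optimal design of wall-to-wall heat transport}, Comm. Pure Appl. Math., 72 (2019), pp.~2385--2448.

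\bibitem{HHM} C.~He, W.~Hu, and L.~Mu, \emph{Optimal control of convection-cooling and numerical implementation}, Comput. Math. Appl., 92 (2021), pp.~48--61.

\bibitem{IV} G.~Iyer and T.-S.~Van, \emph{Bounds on the heat transfer rate via passive advection}, arXiv:2101.10287, 2021.

\bibitem{LR} X.~Li and H.~Rui, \emph{A low-order divergence-free $H(\mathrm{div})$-conforming finite element method for Stokes flows}, IMA J. Numer. Anal., 42 (2022), pp.~3711--3734.

\bibitem{Nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math., 60 (1954), pp.~383--396.

\bibitem{ST} D.~D.~Sleator and R.~E.~Tarjan, \emph{A data structure for dynamic trees}, J. Comput. System Sci., 26 (1983), pp.~362--391.

\bibitem{SFT} B.~Song, G.~Fantuzzi, and I.~Tobasco, \emph{Bounds on heat transfer by incompressible flows between balanced sources and sinks}, arXiv:2208.04421, 2022.

\bibitem{TDG} J.-L.~Thiffeault, C.~R.~Doering, and J.~D.~Gibbon, \emph{A bound on mixing efficiency for the advection--diffusion equation}, J. Fluid Mech., 521 (2004), pp.~105--114.

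\bibitem{Tob} I.~Tobasco, \emph{Optimal cooling of an internally heated disc}, arXiv:2110.13291, 2021.

\bibitem{WZ} T.~Wang and Z.~Zhou, \emph{A divergence-free finite element discretization of a convection-cooling optimal control problem}, arXiv:2611.22616, 2026.

\end{thebibliography}

\end{document}
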